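\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Multi-Pass Least Squares with Small Memory:\\ Polynomial Lower Bounds and a Separation Between SGD and ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares learners that have about as much memory as stochastic gradient descent (SGD) and may read their i.i.d.\ training set many times in a fixed order. We prove that they need polynomially many passes to do what empirical risk minimization (ERM) does in one. In dimension $D$, with $D\,\mathrm{polylog}(D)$ Gaussian examples and a polynomial condition number, even weak learning requires the number of passes times the number of bits of memory to be $\tilde\Omega(D^{5/4})$. We deduce a separation of rates under the standard assumptions of kernel regression: for every misspecified source condition and sufficiently fast eigenvalue decay, all such learners miss the minimax exponent unless they make $n^{\Omega(1)}$ passes over the $n$ examples. The bounds are unconditional and allow arbitrary update rules and arbitrary predictors.
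\end{abstract}

\section{Introduction}

In least squares regression we observe $n$ independent examples from an unknown distribution $\rho$ and look for a predictor $\hat f$ with small excess risk
\[
\Risk(\hat f)-\Risk(f_\rho),\qquad \Risk(f):=\int (f(x)-y)^2\,d\rho,
\]
where $f_\rho$ is the regression function. For kernel methods, the difficulty is described by a source exponent $\beta$ and an eigenvalue exponent $b$. Jun, Cutkosky and Orabona~\cite{JCO} proved that a truncated form of ridge regression, KTR$^3$, attains the minimax rate $n^{-2\beta/(2\beta+b)}$ for all $\beta\le 1/2$, assuming only boundedness in addition. In the hard regime $2\beta+b<1$, the guarantee for SGD is the slower $n^{-2\beta}$~\cite{DB}. They asked whether some variant of SGD closes this gap, or whether SGD and ERM are really separated.

A proof of separation faces two obstacles. First, the list of variants is open-ended, and the main thing that they share is a small memory. Second, SGD is usually run for several passes, and extra passes improve its guarantees precisely in the hard regime~\cite{PRB}. Hence we need a lower bound against all small-memory algorithms that survives data reuse. The usual memory--sample arguments treat the next example as fresh, which is false from the second pass on.

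In this work we prove such a bound, for polynomially many passes over a fixed ordering of the data. For every $\beta<1/2$ and all small enough $b$, no learner with nearly linear memory and $n^{o(1)}$ passes attains the minimax exponent. KTR$^3$ attains it in one pass with quadratic memory.

The proof hides a small linear system behind a large random linear mask. We show that the learner, whatever it computes, depends on the hidden system only through a few matrix--vector products. With many passes this must hold with \emph{multiplicative} accuracy, because each pass conditions on the rare events recorded by the earlier ones. We obtain it by splitting the mask into two conditionally independent halves and proving that a convolution of two nonnegative band-limited functions varies slowly in ratio.

Section~\ref{sec:set} gives the setting. Section~\ref{sec:main} states the results and proves the main one. Section~\ref{sec:rel} compares them with earlier work, and Section~\ref{sec:conc} discusses what remains open.

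\section{Setting and Notation: Passes, Memory, and Blocks}
\label{sec:set}

For a lower bound it suffices to consider the linear kernel $K(x,x')=\langle x,x'\rangle$ on $\R^D$. The nonzero eigenvalues of its integral operator $L_K$ are those of $\E[xx^\top]$. Write $\|\cdot\|_\rho$ for the $L^2$ norm under the input distribution. Let $\mathcal P_D(\beta,b)$ be the class of distributions that satisfy the assumptions of~\cite{JCO} with unit constants.

\begin{assumption}[Boundedness]
$\|x\|\le1$ and $|y|\le1$ almost surely.
\end{assumption}
\begin{assumption}[Source Condition]
$f_\rho$ is in the range of $L_K^\beta$ and $\|L_K^{-\beta}f_\rho\|_\rho\le1$.
\end{assumption}
\begin{assumption}[Eigenvalue Decay]
$\Tr[L_K^b]\le1$.
\end{assumption}

For $b>0$, the expected excess risk of KTR$^3$ on this class is $O(n^{-2\beta/(2\beta+b)})$, uniformly in $D$~\cite[Theorem~1]{JCO}.

In the next two definitions, all maps are arbitrary measurable maps. They may depend on the time and on a random seed, which is stored for free.

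\begin{definition}
A \emph{$(P,M)$-learner} keeps a state of $M$ bits. It reads the training set $P$ times in the same order, and after each example it replaces the state by a function of the state and the example. The final state determines a predictor $\hat f:\R^D\to\R$.
\end{definition}

We work in a stronger model, in which nothing is forgotten.

\begin{definition}
In a \emph{$(T,q)$-protocol} the training set consists of $T$ blocks of $\lfloor D/3\rfloor$ examples. At each step the transcript so far selects a block. One bit, a function of that block and of the transcript, is then appended to the transcript. After $qD$ steps the transcript determines a predictor $\hat f:\R^D\to\R$.
\end{definition}

A $(P,M)$-learner on $T$ blocks is a $(T,\lceil PTM/D\rceil)$-protocol: write down its state each time it leaves a block.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $s_{\min}$ is the smallest singular value. The orthogonal projector onto a subspace $U$ is $\Pi_U$. We set $\sign(0)=1$, and $C$ denotes absolute constants.

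\section{Lower Bounds for Multi-Pass Learners}
\label{sec:main}

Theorem~\ref{thm:main} concerns Gaussian data, and Theorem~\ref{thm:rate} turns it into a separation of rates. Theorem~\ref{thm:rate} is proved in Appendix~\ref{app:rate}.

\begin{theorem}
\label{thm:main}
Let $D$ be larger than an absolute constant, and let $T,q$ be positive integers with $T^3q^4\le D/\ln^7D$. For every $(T,q)$-protocol there is a centered Gaussian distribution of $(x,y)\in\R^D\times\R$ with
\[
D^{-18}I\preceq\E[xx^\top]\preceq I,\qquad \E[y^2]=1,\qquad \Risk(f_\rho)\le 1/D,
\]
on which $\Pr[\sign\hat f(x)=\sign y]\le0.51$. The probability is over the training set, the seed, and a fresh example $(x,y)$.
\end{theorem}

\begin{theorem}
\label{thm:rate}
Let $0<b<1/126$, $0<2\beta\le1-19b$, and $18b<\zeta<1/7$. Set
\[
b'=\frac{(1+\zeta)\,b}{1+18b}>b,\qquad D=\Big\lceil n^{1/(1+\zeta+2\beta(18+1/b))}\Big\rceil .
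\]
There is $c>0$ such that, for all large $n$, every $(P,M)$-learner with $PM\le D^{1+(1-7\zeta)/5}$ satisfies
\[
\sup_{\rho\in\mathcal P_D(\beta,b)}\ \E[\Risk(\hat f)]-\Risk(f_\rho)\ \ge\ \frac{c}{\ln^2n}\,n^{-\frac{2\beta}{2\beta+b'}}~.
\]
\end{theorem}

\paragraph{Remark.}
A protocol may visit the blocks in an adaptive order and may reorder or reuse the examples within a block without limit. It is also a fully interactive distributed algorithm on $T$ machines. Only the partition into blocks has to stay fixed.

\medskip
Theorem~\ref{thm:main} gives the following tradeoff, derived in Appendix~\ref{app:cor}.

\begin{cor}
\label{cor:main}
Suppose that a $(P,M)$-learner with $M\ge D$ and $n\ge D$ examples has expected excess risk below $1/50$ on all the Gaussian distributions of Theorem~\ref{thm:main}. Then
\[
(n/D)^7\,(PM/D)^4=\Omega(D/\ln^7D)~.
\]
In particular, $n=\tilde O(D)$ forces $PM=\tilde\Omega(D^{5/4})$.
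\end{cor}

A few comments are in order before the proof.
\begin{itemize}
\item On the same Gaussian distributions, ordinary least squares has excess risk $O(1/D)$ with $2D$ examples.
\item The theorems cover cyclic and shuffle-once SGD with any combination of averaging, momentum, adaptive step sizes, clipping, snapshot-based variance reduction, and preconditioners of rank $D^{o(1)}$, when numbers are stored with $D^{o(1)}$ bits. Truncating the output does not help.
\item The objective of KTR$^3$ has condition number $O(1/\lambda)$, which is polynomial in $n$. So gradient descent computes it with $O(D\log n)$ bits and polynomially many passes. In the setting of Theorem~\ref{thm:rate}, the number of passes needed with nearly linear memory is therefore $n^{\Theta(1)}$.
\item Every $\beta\in(0,1/2)$ is covered once $b$ is small. This cannot extend to $\beta=1/2$, where one pass of SGD already has the optimal rate~\cite{DB}.
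\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

Set
\[
k=\lfloor D/3\rfloor,\qquad d=\lceil Tq^2\ln^2D\rceil,\qquad \epsilon=k^{-9},\qquad \sigma=k^{-10}.
\]
Then $q\le k^{1/4}$ and $Td^2=O(k/\ln^3k)$. We write $\Upsilon$ for any factor of size $k^{O(Td^2)}$, so that $\Upsilon=e^{O(k/\ln^2k)}$. A \emph{scaled Gaussian} matrix or vector has independent $N(0,1/k)$ entries. Let $\G$ be this law on $\R^{k\times d}$, and let $\varphi$ be the density on $\R^{d\times d}$ of independent $N(0,\sigma^2)$ entries.

\paragraph{The hard distributions.}
Given a mask $W\in\R^{d\times(D-d)}$ and a matrix $Z\in\R^{d\times d}$, an example is
\begin{equation}
\label{eq:inst}
x=\tfrac{\sqrt k}{3}\,(g,h),\qquad h=Wg+\epsilon Z\gamma+\sqrt2\,\sigma\xi,\qquad y=\gamma_1 .
\end{equation}
Here $g$ is scaled Gaussian, $\gamma,\xi\sim N(0,I_d)$, and the three are independent. Call $Z$ \emph{admissible} if its singular values lie in $[1/d,d]$. If $Z$ is admissible and $\|W\|\le2$, then \eqref{eq:inst} has the properties listed in Theorem~\ref{thm:main}. Indeed, the covariance of $(g,h-Wg)$ lies between $\epsilon^2d^{-2}I$ and $k^{-1}I$, and the map from this vector to $(g,h)$ and its inverse have norm at most $3$. The predictor $e_1^\top(\epsilon Z)^{-1}(h-Wg)$ has risk at most $2d^2/k^2\le1/D$.

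\paragraph{Technical lemmas.}
Fix a set $\cN$ of $k^{O(dq^2)}$ subspaces of $\R^d$, each of dimension at most $2q^2$, such that every subspace of dimension at most $2q^2$ has a \emph{rounding} in $\cN$ whose projector is within $k^{-12}$ of its own. Define
\[
\cK(U,V)=\big\{\Omega\in\R^{d\times d}:\ \|\Omega\|_F\le k^{11},\ \|\Pi_{U^\perp}\Omega\Pi_{V^\perp}\|\le k^3\big\}.
\]
For $\ell=(U',V')\in\cN^2$, write $\Delta_\ell=\Pi_{U'^\perp}\Delta\Pi_{V'^\perp}$. If $U',V'$ are roundings of subspaces that contain $U,V$, then
\begin{equation}
\label{eq:band}
|\langle\Omega,\Delta_\ell\rangle|\le2k^{-4}\qquad\text{for all }\Omega\in\cK(U,V)\text{ and }\|\Delta\|_*\le k^{-7}.
\end{equation}
For $p\in L^2(\R^{d\times d})$, let $\tail(p,\cK)$ be the $L^2$ distance from $p$ to the functions whose Fourier transform is supported in $\cK$.

Let $\dim V\le q$. We call a measure $\nu\le\G$ of mass $w$ \emph{$V$-regular} if:
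\begin{itemize}
\item[(a)] $w\ge e^{-400kq}$;
\item[(b)] $\nu$ is carried by a set in which all $G,G'$ satisfy $\|G\|\le6\sqrt q$ and $\|(G-G')\Pi_V\|_F\le k^{-12}$;
\item[(c)] $\nu\{G:\|Gv-z\|\le k^{-1/2}\}\le k^{-k/4}w$ for all unit vectors $v\perp V$ and all $z\in\R^k$.
\end{itemize}
The next three lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}
\label{lem:pieces}
For every measurable $B:\R^{k\times d}\to[0,1]$ there are finitely many disjoint sets, called pieces, such that the restriction of $B\,d\G$ to each piece is $V$-regular for some $V$, and the mass of $B\,d\G$ outside the pieces is at most $e^{-5kq}$.
\end{lemma}

\begin{lemma}
\label{lem:spec}
Let $\nu$ be $V$-regular with mass $w$, let $\theta$ be a random parameter, and let $|s_\theta(G)|\le1$. For $W\in\R^{d\times k}$ put $p_\theta(H)=\int s_\theta(G)\varphi(H-WG)\,\nu(dG)$. For a scaled Gaussian $W$, with probability at least $1-e^{-5kq}$ there is a subspace $U$ with $\dim U\le q^2$ and
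\[
\E_\theta\,\tail(p_\theta,\cK(U,V))\le k^{-k/12}\,w~.
\]
\end{lemma}

\begin{lemma}
\label{lem:conv}
Let $p,p'\in L^2(\R^{d\times d})$ be nonnegative and let $\cK=\{\Omega:|\langle\Omega,\Delta\rangle|\le2k^{-4}\}$. Put $\eta=\tail(p,\cK)+k^{-k/2}\|p\|_2$, and define $\eta'$ from $p'$ in the same way. Then, for all $H$,
\[
|(p*p')(H+\Delta)-(p*p')(H)|\le\frac Ck\,(p*p')(H)+C\big(\eta\|p'\|_2+\eta'\|p\|_2\big)~.
\]
\end{lemma}

Together they give the key step. A product weight on pairs $(W,G)$ splits into parts on which the density of $WG$ is nearly constant in ratio, except along a few rows and columns.

\begin{lemma}
\label{lem:rect}
Let $W\in\R^{d\times2k}$ and $G\in\R^{2k\times d}$ be independent scaled Gaussians. Let $0\le A_\theta(W)\le A(W)\le1$ and $0\le B(G)\le1$, where $\theta$ is a random parameter. There are a label $L(W,G)\in\cN^2$, not depending on $\theta$, and a function $r\ge0$ with $\E_\theta\, r(\theta)\le k^{-k/13}\,\E A\,\E B+e^{-4kq}$, such that the functions
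\[
F_{\theta,\ell}(H)=\E_{W,G}\big[A_\theta(W)B(G)\,\mathbf 1\{L(W,G)=\ell\}\,(\varphi*\varphi)(H-WG)\big]
\]
satisfy, for all $\theta$, all $H$, and all $\|\Delta\|_*\le k^{-7}$,
\[
\sum_\ell|F_{\theta,\ell}(H+\Delta_\ell)-F_{\theta,\ell}(H)|\le\frac Ck\sum_\ell F_{\theta,\ell}(H)+r(\theta)~.
\]
\end{lemma}
\begin{proof}
Split the inner dimension in halves, so that $WG=W_1G_1+W_2G_2$. For each $W_2$, apply Lemma~\ref{lem:pieces} to $A$ as a function of $W_1^\top$. For each $G_1$, apply it to $B$ as a function of $G_2$.\footnote{To make these choices measurable, also in any outer conditioning variables, first approximate $A$ and $B$ in $L^1$ by step functions on a finite product partition, and cap $A_\theta$ by the new $A$. All densities are bounded, so this changes the errors arbitrarily little. Labels can then be chosen as the first suitable element of the finite set $\cN^2$.}

Fix $(W_2,G_1)$, a piece $\mathcal A$ of the first kind with subspace $U_1$ and mass $w$, and a piece $\mathcal B$ of the second kind with subspace $V_2$ and mass $w'$. The remaining variables $W_1,G_2$ are independent. So this pair of pieces contributes the convolution $p_\theta*p'$, where
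\[
p_\theta(H)=\E_{W_1}[\mathbf 1_{\mathcal A}\,A_\theta\,\varphi(H-W_1G_1)],\qquad
p'(H)=\E_{G_2}[\mathbf 1_{\mathcal B}\,B\,\varphi(H-W_2G_2)].
\]
The piece $\mathcal B$ does not depend on $W_2$, so Lemma~\ref{lem:spec} applies to $p'$ and gives a subspace $U_2$. The piece $\mathcal A$ does not depend on $G_1$, so the transposed lemma, with $s_\theta=A_\theta/A$, applies to $p_\theta$ and gives a subspace $V_1$. If both applications succeed, let $L$ be the rounding of $(U_1+U_2,V_1+V_2)$ on this pair of pieces.

We have $\|p_\theta\|_2\le\Upsilon w$ and $\|p'\|_2\le\Upsilon w'$. By \eqref{eq:band} and Lemma~\ref{lem:conv}, the shift $\Delta_L$ changes $p_\theta*p'$ by at most $C/k$ times its value, plus a term that is independent of $H,\Delta$ and has $\theta$-mean at most $\Upsilon k^{-k/12}ww'$. Summing $ww'$ over the pieces and averaging over $(W_2,G_1)$ gives at most $\E A\,\E B$.

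Everywhere else, choose $L$ arbitrarily. That part has $AB$-mass at most $4e^{-5kq}$, so it contributes at most $8e^{-5kq}\|\varphi\|_\infty\le e^{-4kq}$.
\end{proof}

\paragraph{Reduction to matrix--vector products.}
A \emph{junta of order $R$} is a nonnegative function of $Z$ that depends only on $(\Pi_UZ,Z\Pi_V)$, for fixed subspaces with $\dim U+\dim V\le R$. Let $\cC_R$ be the set of nonnegative mixtures of such juntas. Orders add under products, and $\cC_R$ is preserved by the substitution $Z\mapsto ZO$ for orthogonal $O$. From now on, a random $Z$ has independent $N(0,1)$ entries.

\begin{lemma}
\label{lem:sim}
Suppose that a $(T,q)$-protocol has $\Pr[\sign\hat f(x)=\sign y]>0.51$ on \eqref{eq:inst} for all admissible $Z$ and all $\|W\|\le2$. Then there are functions $\Phi_U\in\cC_{4Tq^2}$, $U\in\cN$, with $\sum_U\Phi_U\le\Upsilon$ everywhere, such that for all $Z$ outside a set of probability $e^{-k/2}$:
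\begin{itemize}
\item[(i)] $|\sum_U\Phi_U(Z)-1|\le k^{-1/2}$;
\item[(ii)] if $Z$ is admissible, $\sum_U\Phi_U(Z)\dist(e_1,Z^\top U)^2\le1-3\cdot10^{-4}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $W$ be scaled Gaussian, so that $\|W\|\le2$ with probability $1-o(1)$. Let $\Gamma_t\in\R^{d\times k}$ collect the vectors $\gamma$ of block $t$. Fix the seed, all the $\Gamma_t$ (hence all training responses $y$), and the part $g_2$ of the test vector $g$ beyond its first $k$ coordinates. We average over these at the end. We discard the cases $\|\Gamma_t\|_F>k$ and put the matrices with $\|Z\|_F>k$ in the exceptional set. Both events have probability $e^{-\Omega(k^2)}$.

\emph{Step 1: the test example.} Write $W=(W_1,W_2)$, where $W_1$ has $k$ columns, and let $\mathbb B=\{H\in\R^{d\times d}:\|H\|_F\le k\}$. For a transcript $\pi$, let $s_H(G)$ be the sign of its prediction at $g=(Ge_1,g_2)$, $h=He_1+W_2g_2$. The restriction of $\G$ to $\{\|G\|\le6\sqrt q\}$ is $\{0\}$-regular. Apply Lemma~\ref{lem:spec} to this measure and to $W_1$, with $\theta=H$ uniform on $\mathbb B$. Since $2^{qD}\le e^{2.1kq}$, the lemma succeeds for all $\pi$ with probability $1-o(1)$. Let $U_0(W,\pi)\in\cN$ be the rounding of the resulting subspace $U$, chosen arbitrarily in case of failure. Put
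\[
\psi(X)=\int_{\mathbb B}(p_H*\varphi)(H-X)\,dH .
\]
Then $|\psi|\le1$. Given $(W,\pi,\gamma)$ with $\|W\|\le2$ and $\|\gamma\|\le k$, the mean of $\sign\hat f(x)$ is $\psi(\epsilon Z\gamma e_1^\top)+o(1)$. Moreover, $\psi$ is uniformly within $\Upsilon k^{-k/12}$ of a function with spectrum in $\cK(U,\{0\})$. Bernstein's inequality and \eqref{eq:band} give $|\psi(X)-\psi(\Pi_{U_0}X)|\le5k^{-4}$ for $\|X\|_*\le k^{-7}$.

Hence, up to $o(1)$, this conditional mean depends on $\gamma$ only through $\Pi\gamma$, where $\Pi$ projects onto $Z^\top U_0$. The Hermite expansion of the sign function gives $\|\E[\sign\gamma_1\mid\Pi\gamma]\|_{L^2}\le\|\Pi e_1\|$. After averaging over everything except $Z$, the hypothesis therefore yields, for admissible $Z$,
\begin{equation}
\label{eq:overlap}
\E\,\|\Pi_{Z^\top U_0}e_1\|\ge0.02-o(1).
\end{equation}

\emph{Step 2: a reference measure.} Multiply the matrices of the $g$'s and of the $h$'s of block $t$ on the right by an orthogonal matrix that turns $\Gamma_t$ into $(\Gamma_t',0)$, with $\Gamma_t'\in\R^{d\times d}$. The block becomes
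\[
H_t'=WG_t'+X_t+\sqrt2\,\sigma\Xi_t',\qquad H_t''=WG_t''+\sqrt2\,\sigma\Xi_t'',\qquad X_t=\epsilon Z\Gamma_t' ,
\]
where $G_t'$ has $d$ columns, $G_t''$ has $k-d$ columns, and the Gaussian laws are unchanged. Note that $\|X_t\|_*\le k^{-7}$. Let $\mu$ be the law of $W$ and the data when each $H_t'$ is instead drawn independently and uniformly from $\mathbb B$. It does not depend on $Z$. On the event that all $H_t'\in\mathbb B$, which has probability $1-O(1/k)$, the true law has $\mu$-density
\[
\prod_{t\le T}\chi(H_t'-WG_t'-X_t),\qquad \chi=\mathrm{vol}(\mathbb B)\,\varphi*\varphi,\qquad \|\chi\|_\infty^T\le\Upsilon .
\]

\emph{Step 3: one block at a time.} We build nested partitions of the space into cells of levels $0,\dots,T$, none depending on $Z$. A cell of level $0$ is a value of $(\pi,U_0)$. A cell of level $t$ also carries labels $\ell_1,\dots,\ell_t\in\cN^2$. Its indicator is a product of a function of $W$, of functions of $(W,\text{block }s)$ for $s\le t$, and of functions of block $s$ alone for $s>t$. At level $0$ this holds because the data sets that produce a given transcript form a product set. The weight of a cell $c$ of level $t$ is
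\[
\phi_c(Z)=\int_c\ \prod_{s\le t}\chi\big(H_s'-WG_s'-X_s+(X_s)_{\ell_s}\big)\prod_{s>t}\chi\big(H_s'-WG_s'-X_s\big)\,d\mu .
\]

To refine a cell $c$ of level $t-1$, condition on $G_t''$, $\Xi_t''$ and $H_t'$. Choose a subspace $E\subset\R^{D-d}$ of dimension $2k$ orthogonal to the columns of $G_t''$, and condition also on $W\Pi_{E^\perp}$ and $\Pi_{E^\perp}G_t'$. This fixes $H_t''$. In a basis of $E$, the remaining parts of $W$ and $G_t'$ are independent scaled Gaussians as in Lemma~\ref{lem:rect}. We apply that lemma with $\theta=Z$, $\Delta=X_t$, and the following weights:
\begin{itemize}
\item $B$ is the factor of $\mathbf 1_c$ that belongs to block $t$;
\item $A$ is the $\mu$-expectation, given $W$, of the product of the other factors;
\item $A_Z$ is the same expectation with the $T-1$ other factors $\chi(\cdot)/\|\chi\|_\infty$ of $\phi_c$ inserted.
\end{itemize}
The label is a function of $W$ and block $t$. Call it $\ell_t$ and split $c$ according to its value, which preserves the product structure. Now integrate over the conditioning and sum over $c$. There are at most $\Upsilon2^{qD}$ cells, and $\E A\,\E B$ integrates to $\mu(c)$. Thus
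\[
\sum_{c}\Big|\sum_{c'\subset c}\phi_{c'}(Z)-\phi_c(Z)\Big|\le\frac Ck\sum_c\phi_c(Z)+r_t(Z),\qquad
\E\, r_t\le\Upsilon\big(k^{-k/13}+2^{qD}e^{-4kq}\big)\le e^{-k},
\]
where $c$ has level $t-1$ and $c'$ has level $t$.

\emph{Step 4: conclusion.} If $\ell_s=(U_s,V_s)$, then $X_s-(X_s)_{\ell_s}$ depends only on $\Pi_{U_s}Z$ and on the restriction of $Z$ to $\Gamma_s'V_s$. So each weight of level $T$ is a junta of order $4Tq^2$. Let $\Phi_U$ be the sum of these weights over the cells with $U_0=U$, averaged over the variables fixed at the start. Clearly $\sum_U\Phi_U\le\|\chi\|_\infty^T\le\Upsilon$.

By Markov's inequality, the average of $\sum_tr_t(Z)$ is at most $1/k$ for $Z$ outside a set of probability $kTe^{-k}$. For such $Z$, adding the $T$ inequalities of Step 3 gives
\[
\sum_U\big|\Phi_U(Z)-\Pr[U_0=U\mid Z]\big|=O(T/k).
\]
This proves (i). Together with \eqref{eq:overlap} and Jensen's inequality, it proves (ii).
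\end{proof}

The last lemma says that juntas cannot avoid nearly singular matrices. It is a two-sided form of an observation of Braverman et al.~\cite{BHSW}.

\begin{lemma}
\label{lem:sing}
If $\Psi\in\cC_R$ with $R<d$, then $\E[\Psi(Z)\mathbf 1\{s_{\min}(Z)\le t\}]\ge\frac t2\,\E[\Psi(Z)]$ for $0\le t\le1$.
\end{lemma}
\begin{proof}
It suffices to treat one junta. Condition on $(\Pi_UZ,Z\Pi_V)$ and choose a unit vector $v$ orthogonal to $V$ and to $Z^\top U$. Then $Zv$ is standard Gaussian on $U^\perp$ and independent of $Z\Pi_{v^\perp}$. Choose a unit vector $u$ orthogonal to the range of $Z\Pi_{v^\perp}$. We get $s_{\min}(Z)\le\|Z^\top u\|=|u^\top Zv|$, and $u^\top Zv$ is conditionally a centered Gaussian of variance at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the theorem fails, and take the functions $\Phi_U$ of Lemma~\ref{lem:sim}. We boost them into an accurate solver of $Z^\top u=e_1$ and then contradict Lemma~\ref{lem:sing}.

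Take a $10^{-5}$-net of the unit sphere of $\R^d$ with $e^{O(d)}$ points. For each point $v$ of the net, fix an orthogonal $O_v$ with $O_ve_1=v$. Call $Z$ \emph{good} if no $ZO_v$ lies in the exceptional set of Lemma~\ref{lem:sim}. This has probability at least $1-e^{-k/3}$.

For $\mathbf U=(U_1,\dots,U_J)\in\cN^J$, let $z_j$ be the component of $e_1$ orthogonal to $Z^\top(U_1+\dots+U_j)$. Let $v_j$ be the net point closest to $z_j/\|z_j\|$, or a fixed net point if $z_j=0$. Define
\[
\Psi_{\mathbf U}(Z)=\prod_{j=1}^J\Phi_{U_j}(ZO_{v_{j-1}}).
\]
The $v_j$ depend only on the matrices $\Pi_{U_i}Z$. Summing over their possible values shows that $\Psi_{\mathbf U}\in\cC_{6JTq^2}$. We also have
\[
\|z_j\|^2\le\|z_{j-1}\|^2\Big(\dist\big(e_1,(ZO_{v_{j-1}})^\top U_j\big)^2+2\cdot10^{-5}\Big).
\]
Take $J=\lceil 25000\ln d\rceil$ and sum over $U_J,\dots,U_1$ in turn. For good $Z$ we obtain $\sum_{\mathbf U}\Psi_{\mathbf U}\in[0.9,1.1]$. If $Z$ is also admissible, then $\sum_{\mathbf U}\Psi_{\mathbf U}\|z_J\|^2\le(1-2\cdot10^{-4})^J\le d^{-5}$. Let
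\[
\Psi=\sum_{\mathbf U}\Psi_{\mathbf U}\,\mathbf 1\big\{\exists u\in U_1+\dots+U_J:\ \|u\|\le2d,\ \|Z^\top u-e_1\|\le d^{-2}\big\}.
\]
Then $\Psi\in\cC_R$ with $R=O(Tq^2\ln D)<d$, and $\Psi\le\Upsilon^J=e^{o(k)}$. For good admissible $Z$ we have $\Psi\ge0.9-1/d$. A Gaussian matrix satisfies $\Pr[s_{\min}(Z)\le t]\le Ct\sqrt d$ for all $t>0$~\cite{Edelman,SST}. So $Z$ is admissible with probability $1-o(1)$, and $\E\Psi\ge1/2$.

Let $t=d^{-3}$, and let $v$ be a right singular vector of $Z$ for $s_{\min}(Z)$. If $\Psi(Z)>0$ and $s_{\min}(Z)\le t$, then $|\langle v,e_1\rangle|\le|u^\top Zv|+d^{-2}\le3d^{-2}$. Up to sign, $v$ is uniform on the sphere and independent of $s_{\min}(Z)$, and this inequality has probability $O(d^{-3/2})$. Lemma~\ref{lem:sing} now gives
\[
\frac t4\le\E[\Psi\,\mathbf 1\{s_{\min}(Z)\le t\}]\le1.1\cdot Ct\sqrt d\cdot O(d^{-3/2})+e^{o(k)}e^{-k/3}=O(t/d).
\]
Since $d\ge\ln^2D$, this is false for large $D$.
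\end{proof}

\section{Detailed Comparison with Previous Results}
\label{sec:rel}

We begin with the rates of SGD. Dieuleveut and Bach~\cite{DB} obtain the minimax rate in one pass when $2\beta+b\ge1$. Pillaud-Vivien, Rudi and Bach~\cite{PRB} reach part of the hard regime with polynomially many passes, under an additional sup-norm assumption and with sampling with replacement. Momentum improves the one-pass exponents under fourth-moment conditions~\cite{Yarotsky,WF}. Wan and Fang~\cite{WF} also prove a lower bound on the rank of the preconditioner, within a class of one-pass momentum methods. These results concern specified algorithms, while Theorem~\ref{thm:rate} restricts only the memory and the access to the data.

Among bounds for all algorithms, Sharan, Sidford and Valiant~\cite{SSV} show that one pass with at most $D^2/4$ bits needs $\Omega(D\log\log(1/\varepsilon))$ isotropic Gaussian examples to reach a sufficiently small error $\varepsilon$. A recent preprint obtains $\Omega(D\log(1/\varepsilon))$ for noiseless examples~\cite{OpenAI}. At polynomial accuracy these overheads are logarithmic, so they do not change the exponent of a rate. The authors of~\cite{SSV} conjecture a polynomial overhead in the condition number for one pass and subquadratic memory. Corollary~\ref{cor:main} proves a polynomial overhead for polynomially many passes. It does not settle their conjecture as stated, since it needs memory below $D^{5/4}$, allows slight label noise, and measures prediction error. Dagan, Kur and Shamir~\cite{DKS} prove quadratic space bounds for approximately solving streamed linear problems. Their bounds do not apply to an i.i.d.\ sample that is polynomially larger than the dimension, which is the regime needed for Theorem~\ref{thm:rate}.

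Multi-pass lower bounds are known for parity learning~\cite{GRT,LTWY} and for detecting hidden correlations~\cite{DS}. For least squares, Braverman et al.~\cite{BHSW} and Derezi\'nski, Epperly and Meyer~\cite{DEM} bound the number of matrix--vector products. There, the restricted access is an assumption of the model. In Lemma~\ref{lem:sim} it is a conclusion, about a learner that sees the raw examples.

Several ideas in the proof have discrete ancestors. The mask imitates Raz's encryption scheme against bounded storage~\cite{Raz}. Approximating protocols by nonnegative juntas is due to G\"o\"os et al.~\cite{GLMWZ}, and Lemma~\ref{lem:pieces} is a real analogue of the density-restoring partition of~\cite{GPW}. Lemma~\ref{lem:spec} is in the spirit of Chang's lemma~\cite{Chang}. Conditioning on opposite halves of the two inputs, in Lemma~\ref{lem:rect}, follows the lower bounds for set disjointness~\cite{Razborov}.

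\section{Discussion and Open Problems}
\label{sec:conc}

We have shown that the gap observed in~\cite{JCO} is real on part of the hard regime. There, no update rule with nearly linear memory matches the rate of ERM with fewer than polynomially many passes in a fixed order.

The result has three limitations. First, the exponents are surely not sharp. Theorem~\ref{thm:rate} needs $b<1/126$, and the exact region of $(\beta,b)$ in which a separation holds is left open. We expect that $D^{5/4}$ in Corollary~\ref{cor:main} can be raised to $D^{2-o(1)}$.

Second, the blocks must be fixed. Full reshuffling between passes, sampling with replacement, and adaptive access to single examples (the cell-probe model proposed in~\cite{SSV}) are not covered. With overlapping blocks, the labels in Step 3 would destroy the product structure that the later steps need.

Third, Theorem~\ref{thm:rate} is a minimax statement, in which the hard distribution and its dimension depend on $n$. It would be interesting to obtain the same separation for one fixed infinite-dimensional problem.

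\appendix

\section{Auxiliary Lemmas}
\label{app:aux}

Bounding the Gaussian density by its maximum gives, for orthonormal $v_1,\dots,v_s$ and any $z_1,\dots,z_s\in\R^k$,
\begin{equation}
\label{eq:ball}
\G\{\|Gv_i-z_i\|\le\tau\text{ for all }i\le s\}\le(\sqrt e\,\tau)^{ks}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
First remove $\{\|G\|>6\sqrt q\}$, which has mass at most $e^{-8kq}$. Let $\tau=k^{-13}$, and suppose that the remaining mass is $w_0\ge e^{-6kq}$. Take the largest $s\ge0$ for which some set as in \eqref{eq:ball} contains remaining mass at least $(\tau k^{1/4}/3)^{ks}w_0$. The remaining part of this set is the next piece, with $V=\mathrm{span}(v_1,\dots,v_s)$.

By \eqref{eq:ball}, $(k^{1/4}/5)^{ks}\le e^{6kq}$, so $s\le25q/\ln k\le q$. The piece has mass at least $k^{-13ks}e^{-6kq}\ge e^{-331kq}$, which gives (a). Property (b) holds because $2\tau\sqrt q\le k^{-12}$.

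Suppose that (c) fails for some $v,z$. Cover the ball of radius $k^{-1/2}$ around $z$ by $(3k^{-1/2}/\tau)^k$ balls of radius $\tau$. One of them contains $Gv$ on at least a fraction $(\tau k^{1/4}/3)^k$ of the piece. This contradicts the maximality of $s$.

Remove the piece and repeat. By (a), the process stops after finitely many steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Let $\hat p_\theta(\Omega)=e^{-\sigma^2\|\Omega\|_F^2/2}\int s_\theta(G)e^{-i\langle\Omega,WG\rangle}\nu(dG)$ be the Fourier transform, and put $m(\Omega)=w^{-2}\E_\theta|\hat p_\theta(\Omega)|^2$. By Plancherel's theorem and Jensen's inequality, it suffices to find $U$ such that the integral of $m$ outside $\cK(U,V)$ is at most $k^{-k/6}$. The region $\|\Omega\|_F>k^{11}$ contributes at most $\Upsilon e^{-k^2/2}$. From now on we take all frequencies in the complementary ball, whose volume is at most $k^{O(d^2)}\le e^k$.

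Let $G_i,G_i'$ be independent with law $\nu/w$, and put $Y_i=\Pi_{V^\perp}\Omega_i^\top$. For $j\le q$, expanding the squares and integrating over $W$ gives
\begin{equation}
\label{eq:moment}
\E_W\prod_{i\le j}m(\Omega_i)\le\E\exp\Big(-\frac1{2k}\Big\|\sum_{i\le j}(G_i-G_i')\Omega_i^\top\Big\|_F^2\Big)
\le e^{-k^2/2}+\Pr\Big[\Big\|\sum_{i\le j}(G_i-G_i')Y_i\Big\|\le2k^{3/2}\Big].
\end{equation}
In the second inequality we used that, by (b), replacing $\Omega_i^\top$ with $Y_i$ changes the sum by at most $1$. Let $E(\Omega)$ be the span of the left singular vectors of $\Omega\Pi_{V^\perp}$ with singular value at least $2k^2$. Call $\Omega$ \emph{wide} if $\dim E(\Omega)\ge q$, and \emph{narrow} otherwise.

\emph{Wide frequencies.} For $j=1$, the event in \eqref{eq:moment} implies $\|(G_1-G_1')v\|\le k^{-1/2}$ for $q$ fixed orthonormal vectors $v$. By (a) and \eqref{eq:ball}, its probability is at most $e^{400kq}(e/k)^{kq/2}$. By Markov's inequality, the integral of $m$ over the wide frequencies is at most $k^{-k/5}$, except with probability $k^{-kq/4}$.

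\emph{Narrow frequencies.} Call a tuple $(\Omega_1,\dots,\Omega_q)$ of narrow frequencies \emph{triangular} if $\Omega_i\notin\cK(U_i,V)$ for each $i$, where $U_i=\sum_{l<i}E(\Omega_l)$. For such a tuple, choose unit vectors $u_i\perp U_i$ with $\|Y_iu_i\|>k^3$. Then $\|Y_lu_i\|\le2k^2$ for $l<i$. On the event in \eqref{eq:moment} with $j=q$, property (b) gives
\[
\Big\|\sum_{l\ge i}(G_l-G_l')Y_lu_i\Big\|\le2k^{3/2}+24q^{3/2}k^2\le k^{5/2},\qquad i=1,\dots,q.
\]
The unit vector $v_i=Y_iu_i/\|Y_iu_i\|$ is orthogonal to $V$. The $i$-th inequality confines $G_iv_i$ to a ball of radius $k^{-1/2}$, whose center depends only on $G_i'$ and the later pairs. Integrating out $G_1,G_2,\dots,G_q$ in this order and using (c), we bound the probability by $k^{-kq/4}$. So the integral of $\prod_im(\Omega_i)$ over the triangular tuples has mean at most $2e^{kq}k^{-kq/4}$.

Suppose that, for every $U$ of dimension at most $q^2$, the integral of $m$ over the narrow frequencies outside $\cK(U,V)$ exceeds $k^{-k/5}$. Integrating over $\Omega_q,\dots,\Omega_1$ in turn shows that the integral over triangular tuples is at least $k^{-kq/5}$. This has probability at most $2e^{kq}k^{-kq/20}$.

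For large $k$, the two failure probabilities add up to less than $e^{-5kq}$, and the three contributions to the integral add up to less than $k^{-k/6}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Let $I=[-k^4,k^4]$. We first show that, for polynomials $P,Q$ of degree at most $k$,
\begin{equation}
\label{eq:poly}
\int_I|P(s+1)-P(s)|\,|Q(s)|\,ds\le\frac Ck\int_I|P(s)Q(s)|\,ds .
\end{equation}
Let $R$ be a complex polynomial of degree at most $2k$. The Markov brothers' inequality gives $\sup_I|R'|\le4k^{-2}\sup_I|R|$, and hence $\sup_I|R|\le Ck^{-2}\int_I|R|$. So every interval of length $k^2/(2C)$ carries at most half of $\int_I|R|$. Consequently,
\[
\int_I|R(s)|\,ds\le Ck^{-2}\int_I|(s-z)R(s)|\,ds\qquad\text{for all }z\in\mathbb C .
\]
Factor $P_0=P$, and obtain $P_j$ from $P_{j-1}$ by replacing the $j$-th factor $s-z_j$ with $s+1-z_j$. Then $P_j-P_{j-1}=P_{j-1}/(s-z_j)$, so $\int_I|(P_j-P_{j-1})Q|\le Ck^{-2}\int_I|P_{j-1}Q|$. After at most $k$ steps we get \eqref{eq:poly}, since $(1+Ck^{-2})^k-1=O(1/k)$.

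Let $\tilde p,\tilde p'$ be the projections of $p,p'$ onto the functions with spectrum in $\cK$. Let $P_X(s)$ and $Q_X(s)$ be the Taylor polynomials of degree $k$ at $s=0$ of $\tilde p(X+s\Delta)$ and $\tilde p'(H-X-s\Delta)$. For $|s|\le k^4+1$ and $\Omega\in\cK$ we have $|s\langle\Omega,\Delta\rangle|\le3$. As $3^{k+1}/(k+1)!\le k^{-k/2}$, Plancherel's theorem gives
\[
\|p(X+s\Delta)-P_X(s)\|_{L^2(dX)}\le\eta,\qquad \|p'(H-X-s\Delta)-Q_X(s)\|_{L^2(dX)}\le\eta' .
\]
By translation invariance,
\[
(p*p')(H+\Delta)-(p*p')(H)=\frac1{|I|}\int_I\int\big(p(X+(s+1)\Delta)-p(X+s\Delta)\big)\,p'(H-X-s\Delta)\,dX\,ds .
\]
Replace the functions by their polynomials, apply \eqref{eq:poly} for each $X$, and replace the polynomials by the functions again. By the Cauchy--Schwarz inequality, the replacements cost at most $C(\eta\|p'\|_2+\eta'\|p\|_2)$. What remains is $\frac Ck(|p|*|p'|)(H)$, which equals $\frac Ck(p*p')(H)$ because $p,p'\ge0$.
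\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

We place the Gaussian problem on a small fraction $\varpi$ of the population. Set
\[
\varpi=\tfrac14D^{-2\beta(18+1/b)},\qquad a^2=D^{-1/b}/(2\varpi).
\]
By the choice of $D$, we have $n\varpi\le D^{1+\zeta}/4$ and $\varpi=\Theta(n^{-2\beta/(2\beta+b')})$.

Take any Gaussian distribution with the properties in Theorem~\ref{thm:main}. Write $\Sigma=\E[xx^\top]$ and $y=\langle w,x\rangle+\eta$, with $\eta$ independent of $x$. The event
\[
\mathcal E=\big\{\|x\|^2\le2D,\ |\langle w,x\rangle|\le\tfrac12\ln n,\ |\eta|\le\tfrac12\ln n\big\}
\]
has probability $1-n^{-\omega(1)}$. Given $\mathcal E$, the noise is still centered and independent of $x$, and the second moment of $x$ lies between $\Sigma/2$ and $2\Sigma$. Let $\rho$ produce $(0,0)$ with probability $1-\varpi$, and otherwise $(ax,\,y/\ln n)$ conditioned on $\mathcal E$.

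We check that $\rho\in\mathcal P_D(\beta,b)$. From $2\beta\le1-19b$ we get $2\beta(18+1/b)<1/b-1$. So $2Da^2\le1$ for large $n$, and Assumption 1 holds. The $D$ nonzero eigenvalues of $L_K$ lie in $[\frac14D^{-18-1/b},D^{-1/b}]$, which gives Assumption 3. Finally, $f_\rho$ is linear with $\|f_\rho\|_\rho^2\le\varpi$, so $\|L_K^{-\beta}f_\rho\|_\rho^2\le\varpi\,(4D^{18+1/b})^{2\beta}\le1$.

The learner yields a protocol on $T=\lceil D^{1+\zeta}/\lfloor D/3\rfloor\rceil=O(D^\zeta)$ Gaussian blocks, as follows. The seed marks each of the $n$ positions independently with probability $\varpi$. The marked positions receive the rescaled Gaussian examples in order, and the others receive $(0,0)$. The protocol runs the learner, records its state whenever it leaves a block, and predicts $\hat f(ax)$. The Gaussian examples run out with probability $o(1)$, in which case the protocol acts arbitrarily. It has $q=O(D^{\zeta+(1-7\zeta)/5})$, so $T^3q^4=O(D^{1-(1-7\zeta)/5})$.

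Theorem~\ref{thm:main} now provides a Gaussian distribution on which the predicted sign is wrong with probability at least $0.49$. Let $\rho$ be the corresponding distribution. Conditioning all the examples on $\mathcal E$ changes probabilities by $o(1)$, and after it the simulated training set is an i.i.d.\ sample from $\rho$. A test example satisfies $|\langle w,x\rangle|\ge0.3>|\eta|$ with probability at least $0.76-o(1)$. When this holds and the sign is wrong, $|\hat f-f_\rho|\ge0.3/\ln n$ at the test input. Hence the expected excess risk is at least $0.2\,\varpi\,(0.3/\ln n)^2$. \qed

\section{Proof of Corollary~\ref{cor:main}}
\label{app:cor}

Padding the last block with unused examples, the learner is a $(T,q)$-protocol with $T=O(n/D)$ and $q=O(nPM/D^2)$. Suppose that $T^3q^4\le D/\ln^7D$. On the distribution of Theorem~\ref{thm:main}, with probability at least $0.25$ the sign is wrong and $|y|\ge0.3$. The expected excess risk is then at least $0.25\cdot0.09-1/D\ge1/50$, contrary to the hypothesis. So $T^3q^4>D/\ln^7D$, which is the claim. \qed

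\end{document}
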